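\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\rn}[1]{\|#1\|_{\circ}}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Min-Cut Formula with Backflow for Random Routing in Acyclic Erasure Networks\\ with Large Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random routing with hop-by-hop feedback forwards a packet to any next-hop node that can store it. We determine what this scheme achieves for a single flow in a wired acyclic network with independent erasures as the buffers grow, with contention resolved by random priorities. The throughput converges to the minimum, over all cuts, of the cut capacity less a backflow term. For a fixed network the error is $O(1/k)$, where $k$ is the smallest buffer size, and this order is sharp. When the minimizing cut is unique, the error is exponentially small and the cut determines the average delay up to an additive constant. The limit equals the min-cut capacity for all erasure probabilities exactly when the graph is series-parallel. In general, memory can be harmful: in a family of $n$-node networks with both lossy and lossless links, unit buffers deliver $\Omega(n)$ times the large-buffer throughput, which is the largest possible order. In a related family, the node-by-node estimate of Torabkhani, Vellambi and Fekri is too small by a factor approaching $n/2$ at every buffer size.
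\end{abstract}

\section{Introduction}

A relay with limited memory must sometimes refuse a packet, and it sometimes has nothing to send. Both events waste transmission opportunities. Buffer sizing is therefore usually treated as a trade-off in which more memory costs delay and brings the throughput closer to the min-cut capacity. In a general topology, however, a refusal also tells the sender to use another route. Changing the buffers then changes the routing, and it is unclear what additional memory buys.

Torabkhani, Vellambi and Fekri \cite{TVF} studied directed random routing with ideal feedback in acyclic erasure networks. They estimated throughput and delay by treating each relay as an isolated queue, and found close agreement with simulation on a 17-node network. Line networks are analyzed further in \cite{VTF}. Here we ask whether the throughput of their scheme has a limit as the buffers grow, and what that limit is.

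For several classes of queueing networks, throughput increases with the buffer sizes \cite{TW,AW}, so a limit exists. Whitt \cite{Whitt} showed that monotonicity can fail for a single queue with service times that are not i.i.d. Adding a link, as opposed to memory, can be harmful in networks of exclusion processes \cite{BS}. Closest to our question, Como, Lovisari and Savla \cite{CLS} used an $\ell_1$-contraction principle to prove that a class of monotone routing policies attains the min-cut in deterministic fluid networks. Our stochastic system obeys a similar principle, but its throughput need not increase with memory or approach the min-cut. To our knowledge, even the existence of its limit was not known.

We prove that the limit exists and is given by a min-cut formula with a backflow correction (Proposition~\ref{p:main}). If the minimizing cut is unique, it separates the congested relays from the starving ones and yields the delay (Proposition~\ref{p:unique}). The main idea is that the mean occupancies of an initially empty network increase with time, while the fluctuations around them are diffusive. With buffers of size $k$, there is consequently a window of order $k^2$ epochs in which each relay is likely to avoid one end of its buffer. During that window the network behaves like one with larger buffers.

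Section~\ref{s:model} specifies the model, and Section~\ref{s:tools} develops this window argument. Section~\ref{s:main} derives the throughput and delay and compares the limit with the min-cut. Section~\ref{s:case} gives networks in which memory is harmful and in which the estimate of \cite{TVF} fails.

\section{Problem Statement and Network Model}\label{s:model}

The network is an acyclic directed graph $(V,E)$ with $n$ nodes and $L$ links. Every node lies on a path from the source $s$ to the destination $d$. The other nodes are \emph{relays}, and we assume there is at least one. Relay $v$ can store $m_v\ge1$ packets, and $\mm=(m_v)$. The source always has packets, and the destination always has room.

In each epoch, link $e$ is \emph{live} (does not erase) with probability $p_e\in(0,1]$. Each node also draws a uniformly random order of its outgoing links and another of its incoming links. All these choices are independent.

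It is convenient to give each node a \emph{range} $[a_v,b_v]$. A state is a vector $x\in\mathbb Z^V$ with $a_v\le x_v\le b_v$. The nodes $s$ and $d$ always have range $(-\infty,\infty)$, so $-x_s$ counts packets sent and $x_d$ counts packets delivered. In the actual network, relay $v$ has range $[0,m_v]$. We also use other, possibly infinite, relay ranges, and call any such choice a \emph{system}.

In \cite{TVF}, a node tries its outgoing links in random order while it has packets. It then stores a random subset of the arriving packets, as many as fit. These two steps depend on each other through the acknowledgments. We require them to hold simultaneously, and select the subset by the incoming order. Thus an \emph{outcome} of an epoch is a pair $F\subseteq O$ of sets of live links, where $O$ is the set on which a packet is offered and $F$ the set on which it is accepted, subject to two rules.
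\begin{itemize}
\item[1.] A live link leaving $u$ is in $O$ if and only if fewer than $x_u-a_u$ links of $F$ precede it in the outgoing order of $u$. Let $z_u$ be $x_u$ minus the number of links of $F$ leaving $u$.
\item[2.] A link of $O$ entering $v$ is in $F$ if and only if fewer than $b_v-z_v$ links of $O$ precede it in the incoming order of $v$.
\end{itemize}
The next state is obtained by moving one packet along each link of $F$. Lemma~\ref{l:contr} shows that it is well defined. The rules have the following \emph{locality} property: an endpoint of a range at distance at least $L$ from $x_v$ can be moved outward without changing the outcomes from $x$.

Let $X(t)$ be the state after $t$ epochs. The throughput is $T(\mm)=\lim_t \EE X_d(t)/t$, written $T(k)$ when all buffers have size $k$. The average delay is the mean time a packet spends in the relays. By Little's law it is the stationary mean total occupancy of the relays divided by $T(\mm)$.

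A \emph{cut} is a set $S\subset V$ with $s\in S$ and $d\notin S$. Its capacity $c(S)$ is the sum of $p_e$ over the links leaving it, and $C=\min_S c(S)$. We write $\|x\|=\sum_{v\in V}|x_v|$, and $\rn{x}$ for the same sum over the relays only. The vector $g$ is $1$ at $d$, $-1$ at $s$ and $0$ elsewhere. Unless stated otherwise, processes being compared use the same live links and orders.

\section{Understanding Large-Buffer Analysis}\label{s:tools}

\subsection{Contraction of the Buffer States}

An outcome is a form of stable flow \cite{Fleiner}, and its existence follows from the fixed-point argument familiar in that theory. The passage from contraction to monotonicity below is due to Crandall and Tartar \cite{CT}.

\begin{lem}\label{l:contr}
Fix a system, the live links and the orders. Every state has an outcome. If outcomes from $x$ and $x'$ lead to $y$ and $y'$, then $\|y-y'\|\le\|x-x'\|$. In particular, the next state is unique, and $x\ge x'$ implies $y\ge y'$.
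\end{lem}

\begin{IEEEproof}
Given a set $R$ of live links presumed refused, let $O(R)$ consist of the live links that are preceded at their tail $u$ by fewer than $x_u-a_u$ live links outside $R$. Define $z(R)$ from $F=O(R)\setminus R$ as in Rule~1. Both $O(R)$ and $z(R)$ are nondecreasing in $R$. Let $\Gamma(R)$ consist of the links of $O(R)$ that are preceded at their head $v$ by at least $b_v-z_v(R)$ links of $O(R)$. The map $\Gamma$ is monotone, so it has a fixed point $R$. Then $O=O(R)$ and $F=O(R)\setminus R$ form an outcome.

Now compare outcomes $(O,F)$ and $(O',F')$. Say that a link of $F\triangle F'$ has type I if it is offered in only one outcome, and type II if it is offered in both. Let $i_v^{\rm in},i_v^{\rm out}$ count the type I links entering and leaving $v$. Define $j_v^{\rm in},j_v^{\rm out}$ likewise for type II.

The two sets offered by $v$ are initial segments of its live links, so they are nested. Suppose the unprimed one is the larger. All type I links leaving $v$ then lie in $F$. If there is one, then $z'_v=a_v\le z_v$. Counting departures therefore gives
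\[
|z_v-z'_v|+i_v^{\rm out}\le |x_v-x'_v|+j_v^{\rm out}.
\]
Accepted links precede refused ones, so all type II links entering $v$ are refused in the same outcome, say the unprimed one. If there is one, then $y_v=b_v\ge y'_v$. Counting arrivals gives
\[
|y_v-y'_v|+j_v^{\rm in}\le |z_v-z'_v|+i_v^{\rm in}.
\]
Adding these inequalities over all nodes cancels the link counts and proves the contraction. If $x\ge x'$, conservation of packets gives $\sum_v(y_v-y'_v)=\|x-x'\|\ge\|y-y'\|$, so $y\ge y'$.
\end{IEEEproof}

For finite buffers, let $M=\sum_v m_v$. Compare the process from a state $x$ with a process $Y$ whose relays are stationary and whose coordinates at $s$ and $d$ start at those of $x$. The two stay within distance $M$, and $\EE Y(t)-\EE Y(0)$ is $tg$ times the stationary delivery rate. Hence $T(\mm)$ exists, does not depend on the initial state, and satisfies
\begin{equation}\label{e:rate}
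\|\EE X(t)-x-tT(\mm)g\|\le 2M .
\end{equation}

\subsection{Fluctuations of the Buffer Occupancies}

Throughout, let $\kappa=13nL$.

\begin{lem}\label{l:fluct}
In any system, from any fixed state and for any $t\ge1$, with probability at least $15/16$,
\[
\max_{j\le t}\|X(j)-\EE X(j)\|\le 2\kappa\sqrt t .
\]
\end{lem}

\begin{IEEEproof}
Changing the random choices of one epoch changes the next state by at most $2L$ in norm. By Lemma~\ref{l:contr} and conservation of packets, it changes each $X_v(t)$ by at most $L$. The bounded differences inequality \cite{McD} gives
\[
\PP(|X_v(t)-\EE X_v(t)|\ge a)\le 2e^{-2a^2/(tL^2)}.
\]
Integrating, the fourth central moment is at most $t^2L^4$. Writing $[Z]_4=(\EE Z^4)^{1/4}$, we obtain
\begin{equation}\label{e:fixed}
\big[\|X(t)-\EE X(t)\|\big]_4\le nL\sqrt t .
\end{equation}

Let $\Phi_j(x)$ be the mean of $X(j)$ from the state $x$. This map is nonexpansive. If $\tilde X$ is an independent copy of $X$, then for all $j\ge0$,
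\[
\|\Phi_j(X(t))-\Phi_{t+j}(x)\|\le \EE\big(\|X(t)-\tilde X(t)\|\,\big|\,X(t)\big).
\]
The right side does not depend on $j$, and by \eqref{e:fixed} its $[\cdot]_4$ norm is at most $2nL\sqrt t$. Put
\[
U(t)=\sup_x\Big[\max_{j\le t}\|X(j)-\Phi_j(x)\|\Big]_4 .
\]
Splitting $[0,2t]$ in half and using the Markov property gives
\[
U(2t)\le 2^{1/4}U(t)+2nL\sqrt t .
\]
Since $U(1)\le nL$ and $9\cdot2^{1/4}+2\le9\sqrt2$, we have $U(t)\le9nL\sqrt t$ when $t$ is a power of two. Thus $U(t)\le\kappa\sqrt t$ for all $t$, and Markov's inequality finishes the proof.
\end{IEEEproof}

Suppose that processes $X$ and $X'$ in two systems start from fixed states and agree at time $t$ with probability at least $15/16$. Three events of that probability must intersect, so
\begin{equation}\label{e:agree}
\|\EE X(t)-\EE X'(t)\|\le4\kappa\sqrt t .
\end{equation}

\subsection{A Window in Which the Buffers Can Be Enlarged}

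\begin{lem}\label{l:window}
Let all $m_v\le k$, and let $W=\{v:m_v=k\}$. Let $\ell\ge1$ be an integer with $\rho:=3\kappa\sqrt{n\ell}\le k/2$. There are a set $H\subseteq W$ and a state $y$ with the following property. Extend the ranges in $H$ downward and those in $W\setminus H$ upward, by any finite or infinite amounts. The resulting process $X'$ from $y$ satisfies
\begin{equation}\label{e:window}
\|\EE X'(\ell)-y-\ell T(\mm)g\|\le2nk .
\end{equation}
Moreover, $H$ can be chosen to satisfy either prescribed one of the following, for the original network from every initial state:
\begin{itemize}
\item[(a)] $\EE X_v(n\ell)\ge k-\rho$ for all $v\in H$;
\item[(b)] $\EE X_v(n\ell)\le\rho$ for all $v\in W\setminus H$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Start with empty relays. The relay dynamics do not depend on $x_s$ or $x_d$, so by monotonicity each mean occupancy is nondecreasing in time. It passes the level $k-\rho$ at most once. There are fewer than $n$ relays. Hence, throughout one of the windows $[i\ell,(i+1)\ell]$ with $0\le i<n$, each $v\in W$ has its mean either always at least $k-\rho$ or always below $k-\rho$. Let $H$ be the set of relays of the first kind. Monotonicity gives (a).

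We have $k-\rho\ge\rho\ge2\kappa\sqrt{n\ell}+L$. By Lemma~\ref{l:fluct}, with probability at least $15/16$,
\[
X_v\ge L\ \ (v\in H),\qquad X_v\le k-L\ \ (v\in W\setminus H)
\]
throughout the window. Choose a value $y$ of $X(i\ell)$ given which this event still has probability at least $15/16$, and restart time there. On this event $X=X'$ by locality. By \eqref{e:rate} and \eqref{e:agree}, the left side of \eqref{e:window} is at most $2(n-2)k+4\kappa\sqrt\ell\le2nk$.

To obtain (b), start with full relays. The means are then nonincreasing, and the same argument applies with the level $\rho$ in place of $k-\rho$.
\end{IEEEproof}

\section{Limits of the Throughput and Average Packet Delay}\label{s:main}

For a cut $S$, let $x^S$ be the state in which the relays in $S$ are full and all other coordinates are zero. When buffers are large, the network seen from $x^S$ looks like the following \emph{cut system}. Relays in $S$ have range $(-\infty,0]$, the other relays have range $[0,\infty)$, and the process $X^S$ starts at $0$. Thus the nodes in $S$ never run out of packets, and the others never run out of room.

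The coordinates of $X^S$ are nonpositive on $S$, nonnegative elsewhere, and sum to zero. The net number of packets that have left $S$ is therefore $\|X^S(t)\|/2$. Comparison with a copy restarted at $0$ shows that its mean is subadditive in $t$. So we can define
\begin{equation}\label{e:J}
J(S)=\lim_{t\to\infty}\frac{\|\EE X^S(t)\|}{2t}=\inf_{t\ge1}\frac{\|\EE X^S(t)\|}{2t}.
\end{equation}
Every live link leaving $S$ carries a packet. Hence $J(S)=c(S)-B(S)$, where the \emph{backflow} $B(S)$ is the long-run mean number of packets entering $S$ per epoch in the cut system. It does not depend on $\mm$.

\begin{prop}\label{p:main}
Let
\[
T_\infty=\min_S\big(c(S)-B(S)\big).
\]
For every buffer vector $\mm$, with $k=\min_v m_v$,
\[
|T(\mm)-T_\infty|\le 150000\,\frac{n^4L^2}{k}.
\]
\end{prop}

\begin{IEEEproof}
We first prove convergence and then identify the limit.

\emph{1. Convergence.} Let $\mm\wedge k$ denote $\mm$ truncated at $k$. We claim that, for all $\mm$ and $k\ge1$,
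\begin{equation}\label{e:double}
|T(\mm\wedge2k)-T(\mm\wedge k)|\le216\kappa^2n^2/k .
\end{equation}
Put $\ell_k=\lfloor k^2/(36\kappa^2n)\rfloor$. If $\ell_k=0$, the right side exceeds $L$ and the claim is trivial. Otherwise apply Lemma~\ref{l:window} to $\mm\wedge k$ with $\ell=\ell_k$. The two buffer vectors differ only on $W$, so the network with buffers $\mm\wedge2k$ is a translate of a permitted extension. Comparing \eqref{e:window} with \eqref{e:rate} for that network gives
\[
2\ell_k\,|T(\mm\wedge2k)-T(\mm\wedge k)|\le 2nk+4nk .
\]
As $\ell_k\ge k^2/(72\kappa^2n)$, this proves \eqref{e:double}.

Summing over $k,2k,4k,\ldots$ gives $|T(\mm)-T(k)|\le432\kappa^2n^2/k$ whenever all $m_v\ge k$. In particular $T(k)$ converges to some $T^*$, and
\[
|T(\mm)-T^*|\le864\kappa^2n^2/k\le150000\,n^4L^2/k .
\]

\emph{2. Every cut bounds the limit.} Fix $S$ and $t$, and give all buffers a size $k\ge(t+1)L$. By locality, the process $X$ from $x^S$ equals $x^S+X^S$ up to time $t$. Let $Y$ have stationary relays and $Y_s(0)=Y_d(0)=0$. Let $\sigma$ be $1$ on $S$ and $-1$ elsewhere. By Lemma~\ref{l:contr},
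\[
\sigma\cdot(X(t)-Y(t))\le\|x^S-Y(0)\|=\sigma\cdot(x^S-Y(0)).
\]
Taking means gives $\|\EE X^S(t)\|\ge2tT(k)$. Letting first $k$ and then $t$ tend to infinity yields $J(S)\ge T^*$.

\emph{3. Some cut attains the limit.} Apply Lemma~\ref{l:window} with all buffers of size $k$, any admissible $\ell$, and infinite extensions. The extended system is a translate of the cut system of $S=H\cup\{s\}$. After translating the coordinates at $s$ and $d$ as well, $y$ is within distance $nk$ of $0$. Lemma~\ref{l:contr} gives
\begin{equation}\label{e:cut}
\|\EE X^S(\ell)-\ell T(k)g\|\le4nk ,
\end{equation}
and so, by \eqref{e:J},
\begin{equation}\label{e:Jbound}
J(S)\le T(k)+2nk/\ell .
\end{equation}
Taking $\ell=\ell_k$ and $k\to\infty$ gives $\min_SJ(S)\le T^*$.
\end{IEEEproof}

The order $1/k$ cannot be improved. For one relay between two links with $p_e=1/2$, the stationary weights of the occupancies $0,\ldots,k$ are proportional to $1,2,\ldots,2$, and $T(k)=k/(2k+1)$. We have not optimized the dependence on $n$ and $L$.

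In this example two cuts tie. Without a tie, convergence is much faster and the occupancies are determined up to a bounded error.

\begin{prop}\label{p:unique}
Suppose that exactly one cut $S$ minimizes $J$. There are $A,\theta,k_0>0$, depending only on the graph and the $p_e$, such that the following holds whenever $k=\min_vm_v\ge k_0$. In steady state,
\[
\PP(\rn{X-x^S}\ge j)\le Ae^{-\theta j}\quad\text{for all }j\ge0,
\]
and $|T(\mm)-T_\infty|\le Ae^{-\theta k}$. Consequently the average delay is
\[
\frac1{T(\mm)}\Big(\sum_{v\in S\setminus\{s\}}m_v+O(1)\Big),
\]
where the $O(1)$ term is bounded independently of $\mm$.
\end{prop}

\begin{IEEEproof}
Let $\gamma>0$ be the gap between the two smallest values of $J$. Translate every finite-buffer network so that $x^S=0$. Each relay coordinate then has a fixed sign, and $\EE\rn X=\rn{\EE X}$. Implied constants depend only on the graph and the $p_e$.

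\emph{1. The cut system stays near $0$.} For large $\ell$, use \eqref{e:cut} and \eqref{e:Jbound} with buffer size $\lceil6\kappa\sqrt{n\ell}\,\rceil$. The right side of \eqref{e:Jbound} is below $T_\infty+\gamma$, so the cut produced is $S$. Hence $\rn{\EE X^S(\ell)}=O(\sqrt\ell)$. By Lemma~\ref{l:fluct}, for every $t\ge1$, with probability at least $15/16$,
\begin{equation}\label{e:stay}
\max_{j\le t}\rn{X^S(j)}=O(\sqrt t).
\end{equation}

\emph{2. The cut system returns toward $0$.} Give all buffers a large size $K$, and put $\ell=\lceil4nK/\gamma\rceil$ and $t=n\ell$. By \eqref{e:Jbound}, both versions of Lemma~\ref{l:window} produce the cut $S$. Thus (a) and (b) both hold, and $\EE\rn{X(t)}\le n\rho=O(\sqrt K)$ from every initial state.

Let $R=\lfloor K/2\rfloor$, and run the cut system from any $x$ with $\rn x=R$. By Lemma~\ref{l:contr} and \eqref{e:stay}, its relay norm is at most $R+O(\sqrt K)\le K-L$ up to time $t$, with probability at least $15/16$. On that event it coincides with the network with buffers $K$. By \eqref{e:agree}, its mean relay norm at time $t$ is $O(\sqrt K)$. Fix $K$ so large that this is at most $R-1$.

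\emph{3. Exponential tails.} Put $k_0=R+(t+1)L$ and let all $m_v\ge k_0$. Given $x$ with $\rn x\ge R$, move relay coordinates toward $0$ to obtain $x'$ with $\rn{x'}=R$. From $x'$ the network follows the cut system for $t$ epochs. So, from $x$,
\[
\EE\rn{X(t)}\le\|x-x'\|+R-1=\rn x-1 .
\]
We now use the standard drift argument \cite{Hajek}. In $t$ epochs the norm changes by at most $D=2Lt$. With $\theta=1/(2D^2)$, the inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives, from every $x$,
\[
\EE e^{\theta\rn{X(t)}}\le(1-\theta/2)e^{\theta\rn x}+e^{\theta(R+D)}.
\]
In steady state, therefore, $\EE e^{\theta\rn X}\le(2/\theta)e^{\theta(R+D)}$. The tail bound and the delay formula follow.

\emph{4. Throughput.} Run this stationary process together with a network whose buffers are all larger, from the same translated state. By locality and Lemma~\ref{l:contr}, their distance can grow only in epochs with $\rn X>k-L$, and then by at most $2L$. Their throughputs thus differ by at most $L\,\PP(\rn X>k-L)$. Let the larger buffers tend to infinity, and enlarge $A$.
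\end{IEEEproof}

We do not know whether the minimizing cut is unique for almost all erasure probabilities on every graph.

It remains to compare $T_\infty$ with $C$. A graph is \emph{series-parallel} if it can be built from single links by two-terminal series and parallel composition. The \emph{bridge} has nodes $s',u,w,d'$ and links $s'u$, $s'w$, $uw$, $ud'$, $wd'$. An acyclic graph with a single source and a single sink is series-parallel if and only if it contains no subdivision of the bridge \cite{Duffin,VTL}. The role of this obstruction for static flows that saturate a link on every path is known; see \cite{CGS}. The next result shows that random routing converges to the value of such a flow, and that it actually incurs the loss.

\begin{prop}\label{p:sp}
If the longest path has $h$ links, then
\[
C/\lceil h/2\rceil\le T_\infty\le C .
\]
A graph has $T_\infty=C$ for every choice of the $p_e$ if and only if it is series-parallel.
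\end{prop}

\begin{IEEEproof}
The upper bound holds because $B(S)\ge0$. In \eqref{e:cut} take $\ell=\ell_k$, and consider the mean link rates of the cut system over the first $\ell_k$ epochs. Along a subsequence, $S$ is fixed and these rates converge. Since $k/\ell_k\to0$, the limit is a feasible flow of value $T_\infty$ that saturates every link leaving $S$. Decompose it into paths. Each path leaves $S$ at most $\lceil h/2\rceil$ times, so $C\le c(S)\le\lceil h/2\rceil T_\infty$.

In a series-parallel graph, a flow that saturates a link on every $s$--$d$ path is maximum. This follows by induction, because that condition passes to both parts of a parallel composition and to at least one part of a series composition. Hence $T_\infty=C$.

Otherwise take a subdivided bridge, with paths from $s$ to $s'$ and from $d'$ to $d$. Set $p_e=1/4$ on the paths $s'u$ and $wd'$, and $p_e=3/4$ on the other chosen paths. Set $p_e=1/(8L)$ on all remaining links. The nodes of the chosen path from $s$ through $s'$ directly to $w$ form a cut of capacity at most $5/8$. So no link with $p_e=3/4$ leaves a minimum cut. Such a cut contains $w$ but not $u$, and some link $e$ enters it.

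Choose an $s$--$d$ path through $e$. With positive probability, its links are live one per epoch, with no other link live, in the following order: those before $e$ from first to last, those after $e$ from last to first, and then $e$. Whatever the state and the buffers, the tail of $e$ then has a packet and its head has room. Thus $e$ carries packets at a rate of at least some $\eta>0$ independent of $\mm$. It follows that $T(\mm)\le C-\eta$ for all $\mm$.
\end{IEEEproof}

\section{Case Study: Ladder Networks}\label{s:case}

Let $r\ge2$ and $0<p\le p'<1$. The \emph{ladder} has nodes $u_i,w_i$ for $1\le i\le r$, with $u_1=s$ and $w_r=d$. Its links are
\begin{itemize}
\item \emph{rungs} $(u_i,w_i)$, live with probability $p$;
\item \emph{feeds} $(s,u_i)$ for $i>1$ and \emph{drains} $(w_i,d)$ for $i<r$, live with probability $p'$;
\item lossless \emph{returns} $(w_i,u_{i+1})$ for $i<r$.
\end{itemize}
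The \emph{subdivided ladder} replaces each return by two lossless links through a new relay $v_i$. In both networks the rungs are the links leaving the cut $\{u_1,\ldots,u_r\}$, and $C=rp$. A packet that takes a return uses more than one rung, which wastes capacity.

Let $f$ denote stationary link rates. A feed or drain is live and first in the order of its relay with probability $p'/2$. So in both networks,
\begin{equation}\label{e:leak}
\begin{split}
f(s,u_i)&\ge\tfrac{p'}2\,\PP(u_i\text{ is not full}),\quad i>1,\\
f(w_i,d)&\ge\tfrac{p'}2\,\PP(w_i\text{ is not empty}),\quad i<r.
\end{split}
\end{equation}
Moreover, a live rung carries a packet unless one of these events holds at one of its ends.

\subsection{Throughput Inversely Proportional to Memory}

\begin{prop}\label{p:hurt}
In the subdivided ladder with $p=p'=1/r$, which has $3r-1$ nodes and $C=1$,
\begin{align*}
T(k)&\ge\frac1{960k} &&(k\ge1),\\
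\Big|T(k)-\frac{3r-1}{2r^2}\Big|&\le\frac2{k-1} &&(k\ge2).
\end{align*}
Hence $1/(960k)\le T(k)\le6/k$ for $1\le k\le r$, and $T(1)/T_\infty\ge r/1440$.
\end{prop}

\begin{IEEEproof}
The feeds have total rate at most $T(k)$, and so do the drains. Call a rung \emph{idle} if it is live but carries nothing. By \eqref{e:leak}, the mean number of idle rungs per epoch is at most $4T(k)$.

Observe $t=144k^2r$ epochs in steady state, and let $N_i$ count those in which rung $i$ is live. The relays $w_i,v_i,u_{i+1}$ together hold at most $3k$ packets. Therefore $|N_i-N_{i+1}|-3k$ is at most the number of idle events on these two rungs, plus the traffic on the drain of $w_i$ and the feed of $u_{i+1}$. Summing over $i$, with $Z=N_1-N_2$,
\[
(r-1)(\EE|Z|-3k)\le10\,t\,T(k).
\]
The variable $Z$ is a sum of independent symmetric terms in $\{-1,0,1\}$, with variance $\tau^2=2tp(1-p)\ge144k^2$. So $\EE Z^4\le3\tau^4+\tau^2\le4\tau^4$. H\"older's inequality gives $\EE|Z|\ge\tau^3/(\EE Z^4)^{1/2}\ge6k$. The lower bound follows.

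For the second bound, start with the relays $u_i$ full, the relays $w_i$ empty, and one packet in each $v_i$. After every epoch, add or remove a packet at $v_i$ if that is needed to keep its occupancy in $[1,k-1]$. In this corrected process $v_i$ always has both a packet and room. By induction, each relay $u_i$ stays full, every live rung carries a packet, and each relay $w_i$ passes that packet on in the next epoch.

The packet takes the drain with probability $p/2$, so the delivery rate is
\[
p+(r-1)p^2/2=(3r-1)/(2r^2).
\]
Similarly, a vacancy at $u_{i+1}$ is filled by the feed with probability $p/2$, and otherwise by $v_i$. From the second epoch on, the arrivals and departures at $v_i$ are thus independent Bernoulli sequences with the same rate $p(1-p/2)$. Its occupancy is a symmetric walk with uniform stationary law on $[1,k-1]$, and corrections at $v_i$ occur at rate at most $2p/(k-1)$. By Lemma~\ref{l:contr}, the distance to the uncorrected process is at most the number of corrections made. Their total rate is at most $2/(k-1)$.
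\end{IEEEproof}

By Proposition~\ref{p:sp}, every network has $T(\mm)/T_\infty\le\lceil h/2\rceil\le n/2$. The loss in Proposition~\ref{p:hurt} is therefore of the largest possible order.

\subsection{Comparison with the Iterative Estimate}

The estimate of \cite{TVF} assigns to each link $e$ an offer rate $\varrho_e$ and a blocking probability $q_e$. It sets $\varrho_e=p_e$ on links leaving $s$ and $q_e=0$ on links entering $d$. Each relay is modeled as an isolated queue. In every epoch, independently, each incoming link offers a packet with probability $\varrho_e$ and each outgoing link is available with probability $p_e(1-q_e)$. Departures precede arrivals, and contention is resolved uniformly at random.

A \emph{solution} requires that, in the stationary queues, the head of $e$ refuse an offer with probability $q_e$ and the tail of $e$ send at rate $\hat f_e=\varrho_e(1-q_e)$. Then $\hat f$ is a flow, and its value $\hat T$ is the estimated throughput.

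In the ladder a solution exists by Brouwer's theorem. Indeed, for $\varrho_e\in[0,p_e]$ and $q_e\in[0,1]$, each queue $w_i$ can always become empty and each queue $u_i$ can always become full. Their stationary laws are thus unique and continuous in the parameters. The factor $1-q_e$ cancels from the equation for $\varrho_e$, leaving a continuous map of this box into itself.

Backflow requires a starving relay to have a packet at the same moment that a congested relay has room. The estimate treats these events as independent, and large buffers do not remove the resulting error.

\begin{prop}\label{p:est}
In the ladder with $p=\delta^4$ and $p'=\delta^3$, where $0<\delta<1$, every buffer vector and every solution satisfy
\[
T(\mm)\ge rp(1-9\delta),\qquad \hat T\le p(1+10r\delta).
\]
As $\delta\to0$, the resulting lower bound on $T(\mm)/\hat T$ tends to $r=n/2$, uniformly in $\mm$.
\end{prop}

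\begin{IEEEproof}
By conservation of flow, no feed, drain or return has rate above $p$, under either $f$ or $\hat f$.

In the actual network, the two probabilities in \eqref{e:leak} are therefore at most $2\delta$. Each rung has rate at least $p(1-4\delta)$. Let $Q$ be the smaller of the occupancy of $w_i$ and the free space of $u_{i+1}$. In one epoch, the change in $Q$ plus the traffic on the return is at most one. It can be positive only if both adjacent rungs are live, or rung $i$ is live and $u_{i+1}$ is not full, or rung $i+1$ is live and $w_i$ is not empty. In steady state the return thus has rate at most $p^2+4p\delta\le5p\delta$. Subtracting the returns from the rungs gives the first bound.

For the estimate, let $\alpha_v$ be the probability that queue $v$ is nonempty before its departures. Let $\beta_v$ be the probability that it has room after them, and put $\alpha_s=\beta_d=1$. Then $\alpha_v+\beta_v\ge1$ at every relay. Relays have at most two links on each side, so for $e=(u,v)$,
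\[
\tfrac14p_e\alpha_u\beta_v\le\hat f_e\le p_e\alpha_u\beta_v ,
\]
with equality on the right for rungs. Applied to the drains and feeds, this gives $\alpha_{w_i},\beta_{u_{i+1}}\le4\delta$ for $i<r$. Hence every rung has estimated rate in $[p(1-8\delta),p]$.

Applied to the return, it gives $\alpha_{w_i}\beta_{u_{i+1}}\le4p$, so one of these factors is at most $2\delta^2$. Either the drain of $w_i$ or the feed of $u_{i+1}$ therefore has estimated rate at most $2p\delta$. By conservation, these two rates differ by at most $8p\delta$. Every drain thus has estimated rate at most $10p\delta$. Adding the drains to the last rung gives the second bound.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{TVF} N. Torabkhani, B. N. Vellambi, and F. Fekri, ``Throughput and latency of acyclic erasure networks with feedback in a finite buffer regime,'' arXiv:1012.2621, 2010.
\bibitem{VTF} B. N. Vellambi, N. Torabkhani, and F. Fekri, ``Throughput and latency in finite-buffer line networks,'' arXiv:1012.2628, 2010.
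\bibitem{TW} P. Tsoucas and J. Walrand, ``Monotonicity of throughput in non-Markovian networks,'' \emph{J. Appl. Probab.}, vol. 26, 1989.
\bibitem{AW} I. Adan and J. van der Wal, ``Monotonicity of the throughput in single server production and assembly networks with respect to the buffer sizes,'' in \emph{Queueing Networks with Blocking}, North-Holland, 1989, pp. 345--356.
\bibitem{Whitt} W. Whitt, ``Counterexamples for comparisons of queues with finite waiting rooms,'' \emph{Queueing Systems}, vol. 10, 1992.
\bibitem{BS} S. Bittihn and A. Schadschneider, ``Braess paradox in a network of totally asymmetric exclusion processes,'' \emph{Phys. Rev. E}, vol. 94, 2016.
\bibitem{CLS} G. Como, E. Lovisari, and K. Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' arXiv:1308.1993, 2013.
\bibitem{Fleiner} T. Fleiner, ``On stable matchings and flows,'' \emph{Algorithms}, vol. 7, 2014.
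\bibitem{CT} M. G. Crandall and L. Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol. 78, 1980.
\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.
\bibitem{Hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, 1982.
\bibitem{Duffin} R. J. Duffin, ``Topology of series-parallel networks,'' \emph{J. Math. Anal. Appl.}, vol. 10, 1965.
\bibitem{VTL} J. Valdes, R. E. Tarjan, and E. L. Lawler, ``The recognition of series parallel digraphs,'' \emph{SIAM J. Comput.}, vol. 11, 1982.
\bibitem{CGS} P. Cenciarelli, D. Gorla, and I. Salvo, ``Graph theoretic investigations on inefficiencies in network models,'' arXiv:1603.01983, 2016.
\end{thebibliography}
\end{document}
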